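\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}.}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Triangle inequalities for the rank-based Cram\'er-von Mises distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square root of the energy distance is a metric. We ask what remains of this property when observations are replaced by their ranks in the pooled population, as in the two-sample test of Curry, Dang and Sang. On the line, ranking produces the Cram\'er-von Mises distance. We prove that its \emph{cube} root is a metric, that no larger power is, and that the triangle inequality and the trivial upper bound are the only constraints on the distances among three distributions. The inequality extends to the Anderson-Darling distance and to finite samples. With spatial ranks in dimension $d\ge2$, no power of the distance is a metric, and we determine the extent of the failure. The largest distance between two distributions that are both within $\eps$ of a third is of order $\eps^{2/(d+1)}$, up to a power of $\log(1/\eps)$. No moment or smoothness condition is imposed.
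\end{abstract}

\section{Introduction}

A two-sample statistic is often read as a measure of how far apart two populations are. With a third population present, this reading calls for a triangle inequality. Let $X,X'\sim F$ and $Y,Y'\sim G$ be independent. The energy distance of Sz\'ekely and Rizzo \cite{SR} and Baringhaus and Franz \cite{BF} is
\begin{equation}\label{energy}
\E|X-Y|-\tfrac12\E|X-X'|-\tfrac12\E|Y-Y'|.
\end{equation}
It is a squared Hilbert norm of $F-G$, so its square root is a metric on distributions with a finite first moment.

Curry, Dang and Sang \cite{CDS} removed the moment condition by applying \eqref{energy} to ranks with respect to the mixture $H=\tau F+(1-\tau)G$. For continuous distributions on the line this gives the Cram\'er-von Mises distance
\begin{equation}\label{D}
D(F,G)=\int_{-\infty}^{\infty}(F-G)^2\,dH .
\end{equation}
It does not depend on $\tau$, because $\int(F-G)^2d(F-G)=0$. In $\Rd$ they used spatial ranks. In both cases each pair of distributions is ranked against its own mixture, so the three sides of a triangle are measured on three different scales.

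In this paper we ask whether a triangle inequality survives the ranking. On the line it does, with the exponent $1/3$ in place of $1/2$. The proof is short and rests on a count of discordant pairs of quantiles. In dimension $d\ge2$ it fails for every exponent, and is replaced by a H\"older inequality with exact exponent $2/(d+1)$. This is the harder result. It requires regularity estimates for the inverse of the spatial rank map that are uniform over all distributions.

The empirical version of \eqref{D} is classical; see Lehmann \cite{Lehmann} and Anderson \cite{Anderson}. Baringhaus and Henze \cite{BH} studied $D$ as a distance and gave it a probabilistic interpretation. Kim, Balakrishnan and Wasserman \cite{KBW} averaged it over projections, and Deb and Sen \cite{DS} applied \eqref{energy} to optimal transport ranks. These quantities are known to vanish only when $F=G$, but we have found no triangle inequality for any of them. The recent account \cite{Found} points out that the usual $L^2$ proof does not apply when the weight depends on the pair compared. Werenski et al.\ \cite{WMMA} remark that an entropic version of the rank energy is not a metric. A precedent for a positive answer is the theorem of Endres and Schindelin \cite{ES} on the square root of the Jensen-Shannon divergence, which is also defined through the mixture.

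Section \ref{main} contains the univariate results and Section \ref{ex} an example. Spatial ranks are treated in Section \ref{mul}. Section \ref{sum} is a summary, and the proofs are collected in Section \ref{proofs}.

\section{Main Results}\label{main}

Let $\mathcal P$ be the set of continuous distribution functions on the line. Recall that $0\le D\le1/3$ on $\mathcal P$, and that $D(F,G)=0$ only if $F=G$.

\begin{theorem}\label{cube}
For all $F,G,K\in\mathcal P$,
\begin{equation}\label{tri}
D(F,K)^{1/3}\le D(F,G)^{1/3}+D(G,K)^{1/3}.
\end{equation}
Hence $(3D)^{1/3}$ is a metric on $\mathcal P$ with values in $[0,1]$. Conversely, any three numbers in $[0,1]$ that satisfy the triangle inequalities are the pairwise distances, in this metric, of three members of $\mathcal P$.
\end{theorem}

The converse shows that $D^\gamma$ is a metric exactly when $0<\gamma\le1/3$. Above this threshold, $D^\gamma$ does not even dominate a nonzero pseudometric.

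\begin{theorem}\label{collapse}
If a pseudometric $\varrho$ on $\mathcal P$ satisfies $\varrho\le CD^\gamma$ for some $C$ and some $\gamma>1/3$, then $\varrho\equiv0$.
\end{theorem}

Since $D(F,G)=\int_0^1\{G(F^{-1}(u))-u\}^2du$, the case $\gamma=1/2$ is a close relative of the vanishing of the $L^2$ geodesic distance on diffeomorphism groups, due to Michor and Mumford \cite{MM}. Theorems \ref{cube} and \ref{collapse} locate the exponent at which the vanishing stops.

Next we allow other powers and weights. With $H=(F+G)/2$, let
\[
D_{p,\psi}(F,G)=\int|F-G|^p\,\psi(H)\,dH\in[0,\infty].
\]

\begin{theorem}\label{weighted}
Let $p\ge1$ and $\psi(h)=\int e^{\theta h}\nu(d\theta)$ for a $\sigma$-finite positive measure $\nu$ on $\mathbb R$. Then $D_{p,\psi}^{1/(p+1)}$ satisfies the triangle inequality on $\mathcal P$.
\end{theorem}

For $p=1$ and $\psi=1$, the square root of the $L^1$ criterion of Schmid and Trede \cite{ST} is a metric. Since
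\[
\frac1{h(1-h)}=\int_0^\infty\{e^{-\theta h}+e^{-\theta}e^{\theta h}\}\,d\theta ,
\]
the cube root of the two-sample Anderson-Darling distance of Pettitt \cite{Pettitt} is also a metric. Some condition on the weight is needed: the inequality fails for $p=2$ and $\psi(h)=h$ (Remark \ref{badweight}).

Finally we turn to samples. For samples $\mathbf X,\mathbf Y$ of sizes $m,n$ and $N=m+n$, let $\hat D(\mathbf X,\mathbf Y)$ be the value of \eqref{energy} for the empirical distributions of the pooled ranks divided by $N$. The test statistic of \cite{CDS} is $T=mn\hat D/N$. Put $D^*=\hat D-1/(6mn)$.

\begin{theorem}\label{sample}
Let $\mathbf X,\mathbf Y,\mathbf Z$ be samples of arbitrary sizes with no ties among their values. Then $D^*\ge0$ and
\[
D^*(\mathbf X,\mathbf Z)^{1/3}\le D^*(\mathbf X,\mathbf Y)^{1/3}+D^*(\mathbf Y,\mathbf Z)^{1/3}.
\]
The same inequality holds for $\hat D$ if the sizes are within a factor $8$ of each other, and for $T$ if they are equal.
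\end{theorem}

\section{An Example}\label{ex}

The cube root is needed already for small samples. Let $n$ be even, and for $1\le i\le n$ let $X_i=i$ and $Z_i=n+i$. Let $Y_i=X_i+0.1$ for $i\le n/2$ and $Y_i=Z_i+0.1$ for $i>n/2$. Formula \eqref{sum-a} below gives
\[
T(\mathbf X,\mathbf Y)=T(\mathbf Y,\mathbf Z)=\frac{n^2+8}{48n},\qquad T(\mathbf X,\mathbf Z)=\frac{2n^2+1}{12n}.
\]

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\hline\hline
&$n=4$&$n=10$&$n=20$&$n=50$\\ \hline
$T(\mathbf X,\mathbf Y)$&0.125&0.225&0.425&1.045\\
$T(\mathbf X,\mathbf Z)$&0.688&1.675&3.338&8.335\\
Ratio&5.50&7.44&7.85&7.98\\ \hline\hline
\end{tabular}
\caption{Values of $T$ in the example.}\label{tab}
\end{table}

A triangle inequality for $T^{1/2}$ would bound the ratio in Table \ref{tab} by $4$. Theorem \ref{sample} bounds it by $8$, and this bound is approached quickly. For $n=20$, neither comparison with $\mathbf Y$ reaches the asymptotic 5\% critical value $0.461$, although $\mathbf X$ and $\mathbf Z$ do not overlap.

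\section{Multivariate Extension}\label{mul}

Let $|\cdot|$ be the Euclidean norm on $\Rd$, and let $S(x)=x/|x|$ with $S(0)=0$. The spatial rank function of a distribution $P$ is
\[
R_P(x)=\int S(x-w)\,dP(w).
\]
For atomless $F$ and $G$, let $D_M(F,G)$ be \eqref{energy} with each variable replaced by its image under $R_H$. We take $H=(F+G)/2$, so that $D_M$ is symmetric. This is the population version of the statistic $T_M$ of \cite{CDS} for balanced samples. Define
\[
\omega_d(\eps)=\sup\{D_M(F,K):\ D_M(F,G)\le\eps,\ D_M(G,K)\le\eps\},
\]
where $F,G,K$ range over all atomless distributions on $\Rd$. For $d=1$ we have $R_H=2H-1$ and $D_M=2D$, so Theorem \ref{cube} gives $\omega_1(\eps)=\min(8\eps,2/3)$.

\begin{theorem}\label{spatial}
Let $d\ge2$. There are positive constants $c,C,\eps_0$, depending only on $d$, such that for $0<\eps<\eps_0$,
\begin{equation}\label{modulus}
c\,\eps^{2/(d+1)}\le\omega_d(\eps)\le C\,\eps^{2/(d+1)}\log^C(1/\eps).
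\end{equation}
The lower bound holds already for spherically symmetric distributions with densities and bounded support. In particular, no positive power of $D_M$ satisfies the triangle inequality, even up to a constant factor.
\end{theorem}

The lower bound uses the nontransitivity of the Mann-Whitney comparison, which goes back to Steinhaus and Trybu\l a \cite{StT}. We let the radial distributions of $F$ and $K$ differ from that of $G$ by oscillations of frequency $n$, a quarter period out of phase. Each oscillation costs only $n^{-(d+1)}$. When $F$ and $K$ are ranked against each other, the oscillations combine to shift the mean radial rank by an amount of order $1/n$, and this costs $n^{-2}$. The upper bound says that, apart from logarithms, nothing worse can happen.

\begin{remark}
The proof also shows that $D_M(F,G)\le\eps<\eps_0$ implies
\[
\sup_z|R_F(z)-R_G(z)|\le C\eps^{1/(d+2)}\log^C(1/\eps).
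\]
This is a multivariate counterpart of the classical bound $\sup|F-G|\le(3D)^{1/3}$.
\end{remark}

The same example gives the lower bound in \eqref{modulus} for the center-outward ranks of Hallin et al.\ \cite{Hallin}. Averaging over projections behaves differently. Let $\Theta$ be uniform on the unit sphere, let $F^a$ be the law of $\ip aX$, and let $W(F,G)=\E\,D(F^\Theta,G^\Theta)$ be the criterion of \cite{KBW}.

\begin{theorem}\label{proj}
For every $d$, $W^{1/3}$ is a metric on the atomless distributions on $\Rd$.
\end{theorem}

The energy distance is a constant multiple of the average of its univariate projections. By Theorems \ref{spatial} and \ref{proj}, the corresponding rank quantities $D_M$ and $W$ are not even comparable up to constants when $d\ge2$.

\section{Summary}\label{sum}

On the line, ranking turns the square of a metric into the cube of a metric. The inequality is exact, and it holds for samples and for the Anderson-Darling weight. With spatial ranks, closeness is still transitive uniformly over all distributions, but only with the H\"older exponent $2/(d+1)$. When a multivariate rank criterion has to serve as a metric, $W^{1/3}$ can be used, whereas no power of $D_M$ can. We have not determined whether the logarithm in \eqref{modulus} is necessary, nor the full class of weights for which Theorem \ref{weighted} holds.

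\section{Proofs}\label{proofs}

The first lemma writes the distance as the mass of a set of discordant pairs. Let $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ and
\[
\Omega(F,G)=\{(u,v)\in(0,1)^2:\ (u-v)(F^{-1}(u)-G^{-1}(v))<0\}.
\]

\begin{lemma}\label{disc}
Let $\mu$ have density $p|u-v|^{p-1}\psi((u+v)/2)$ on $(0,1)^2$. Then $D_{p,\psi}(F,G)=\mu(\Omega(F,G))$.
\end{lemma}

\pf{Lemma \ref{disc}} Write $u=h+t/2$ and $v=h-t/2$; the Jacobian is $1$. Fix $h$, and put $x=H^{-1}(h)$ and $t^*=F(x)-G(x)$. If $t<t^*$, then $u<F(x)$ and $v>G(x)$, so $F^{-1}(u)<x<G^{-1}(v)$. If $t>t^*$, these inequalities are reversed. Apart from endpoints, $(u,v)\in\Omega(F,G)$ thus means that $t$ lies between $0$ and $t^*$. Integration in $t$ gives $|t^*|^p\psi(h)$, and integration in $h$ gives the claim. \qed

\pf{Theorem \ref{weighted}} We show that for $0<s<1$,
\begin{equation}\label{split}
D_{p,\psi}(F,K)\le s^{-p}D_{p,\psi}(F,G)+(1-s)^{-p}D_{p,\psi}(G,K).
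\end{equation}
As in the standard argument for weak $L^p$ quasi-norms, this suffices, because
\[
\inf_s\{s^{-p}A+(1-s)^{-p}B\}=(A^{1/(p+1)}+B^{1/(p+1)})^{p+1}.
\]
Since \eqref{split} is linear in $\psi$, we may assume $\psi(h)=e^{\theta h}$.

Put $g(u)=e^{\theta u/(p+1)}$ if $\theta\ne0$, and $g(u)=u$ if $\theta=0$. In the coordinates $\xi=g(u)$, $\zeta=g(v)$, the density of $\mu$ is a constant times
\[
|\xi-\zeta|^{p-1}(t/\sinh t)^{p-1},\qquad t=|\theta|\,|u-v|/(2p+2).
\]
For $\theta=0$ the second factor is read as $1$. For $\theta\ne0$ the density is proportional to $t^{p-1}(\xi\zeta)^{(p-1)/2}$, and we use $|\xi-\zeta|=2\sqrt{\xi\zeta}\sinh t$.

Define $y$, between $u$ and $v$, by $g(y)=(1-s)\xi+s\zeta$. Let $\Phi_1(u,v)=(u,y)$ and $\Phi_2(u,v)=(y,v)$. In the new coordinates $\Phi_1$ is linear with determinant $s$, multiplies $|\xi-\zeta|$ by $s$, and does not decrease $t/\sinh t$. Hence $\mu(\Phi_1^{-1}E)\le s^{-p}\mu(E)$ for every Borel set $E$. Likewise $\mu(\Phi_2^{-1}E)\le(1-s)^{-p}\mu(E)$.

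Suppose $u<v$ and $F^{-1}(u)>K^{-1}(v)$. Then $F^{-1}(u)>G^{-1}(y)$ or $G^{-1}(y)>K^{-1}(v)$. The case $u>v$ is symmetric. Therefore
\[
\Omega(F,K)\subset\Phi_1^{-1}\Omega(F,G)\cup\Phi_2^{-1}\Omega(G,K),
\]
and \eqref{split} follows from Lemma \ref{disc}. \qed

\pf{Theorem \ref{cube}} Inequality \eqref{tri} is the case $p=2$, $\psi=1$. For the converse, let $0\le r,s\le t\le\min(r+s,1)$. Let $F$, $G$ and $K$ be Lebesgue measure on the union of $[3,4-t]$ with, respectively,
\[
[0,t],\qquad[0,t-r]\cup[1,1+r+s-t]\cup[2+s,2+t],\qquad[2,2+t].
\]
Then $\int(F-G)^2dF=r^3/3$, $\int(G-K)^2dK=s^3/3$ and $\int(F-K)^2dF=t^3/3$. \qed

\pf{Theorem \ref{collapse}} Suppose first that the support of $F$ lies to the left of that of $K$. Put $G_a=\min(F,a)+(K-a)_+$, so that $G_0=K$ and $G_1=F$. For $a<b$, the set $\Omega(G_a,G_b)$ is $\{a<u<v<b\}$ up to a null set, and so $D(G_a,G_b)=(b-a)^3/3$. The chain $G_{j/n}$, $0\le j\le n$, gives $\varrho(F,K)\le Cn^{1-3\gamma}\to0$.

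Any two compactly supported distributions lie to the left of a common third, so $\varrho$ vanishes between them. The general case follows by truncation, since $D(F,G)\le\sup|F-G|^2$. \qed

\begin{remark}\label{badweight}
For $\psi(h)=h$, Lemma \ref{disc} gives $3D_{2,\psi}(G_a,G_b)=(b-a)^3(a+b)/2$. By strict concavity of the cube root, $G_0,G_{1/2},G_1$ violate the triangle inequality.
\end{remark}

\pf{Theorem \ref{sample}} Let $a_j$ be the difference of the two empirical distribution functions at the $j$th pooled order statistic, with $a_0=a_N=0$. On the line, \eqref{energy} equals $\int(F-G)^2dx$. Applied to the ranks, this gives
\begin{equation}\label{sum-a}
\hat D=\frac1N\sum_{j=1}^Na_j^2 .
\end{equation}
(So without ties $T$ equals the classical statistic, as also noted in \cite{DS}. In the four-point example of \cite{CDS}, both equal $1/8$.)

Spread each observation of the three samples uniformly over a small interval, the intervals being disjoint. This yields $F,G,K\in\mathcal P$. On the $j$th interval belonging to $\mathbf X$ or $\mathbf Y$, the function $F-G$ moves linearly from $a_{j-1}$ to $a_j$, while $(mF+nG)/N$ increases linearly by $1/N$. Hence
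\[
D(F,G)=\frac1N\sum_{j=1}^N\Big\{\frac{a_{j-1}^2+a_j^2}2-\frac{(a_j-a_{j-1})^2}6\Big\}
=\hat D-\frac1{6N}\Big(\frac1m+\frac1n\Big)=D^*.
\]
The first claim now follows from \eqref{tri}. If the sizes are $m,n,l$ and $n\le8\min(m,l)$, then $(ml)^{-1/3}\le(mn)^{-1/3}+(nl)^{-1/3}$. Minkowski's inequality in $\ell^3$ then gives the claim for $\hat D=D^*+1/(6mn)$. For equal sizes, $T=n\hat D/2$. \qed

\pf{Theorem \ref{proj}} If $F$ is atomless, then $\ip\Theta{X-X'}\ne0$ almost surely, so $F^a\in\mathcal P$ for almost all $a$. Apply \eqref{tri} to the projections, and then Minkowski's inequality in $L^3$. If $W(F,G)=0$, almost all projections agree, and so do the characteristic functions. \qed

It remains to prove Theorem \ref{spatial}. From now on $d\ge2$, the constants $c,C>0$ depend only on $d$, and $B(z,\rho)$ is a closed ball. For a compactly supported signed measure $\sigma$ of total mass zero, put
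\begin{equation}\label{fourier}
\|\sigma\|^2=-\frac12\iint|r-r'|\,d\sigma(r)\,d\sigma(r')=c_d\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi .
\end{equation}
The second equality, with a constant $c_d>0$, is the Fourier formula for the energy distance \cite{SR}. Writing $\#$ for the image of a measure, we have $D_M(F,G)=\|(R_H)_\#(F-G)\|^2$.

\pf{Theorem \ref{spatial}, lower bound} For $F\in\mathcal P$, let $F^{(L)}$ be the law of $e^{LX}\Theta$, with $X\sim F$ independent of $\Theta$. As $L\to\infty$, $S(e^{Lx}\theta-e^{Lx'}\theta')$ tends to $\theta$ if $x>x'$, and to $-\theta'$ if $x<x'$. Since $\E\Theta=0$, it follows that $R_{H^{(L)}}(e^{Lx}\theta)\to H(x)\theta$. (The center-outward rank equals $H(x)\theta$ for every $L$.) By bounded convergence,
\[
D_M(F^{(L)},G^{(L)})\to\|\sigma_{FG}\|^2,
\]
where $\sigma_{FG}$ is the law of $H(X)\Theta$ minus that of $H(Y)\Theta$, and $H=(F+G)/2$.

Fix a smooth $\chi\not\equiv0$ with compact support in $(1/4,3/4)$, and put
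\[
A_1(h)=\frac\alpha n\chi(h)\sin nh,\qquad A_2(h)=\frac\alpha n\chi(h)\cos nh .
\]
Then $|A_i^{(j)}|\le C\alpha n^{j-1}$ for $j=0,1,2$, and we take $\alpha$ so small that $|A_i'|\le1/2$. Define distribution functions on $[0,1]$ by
\[
G=\mathrm{id},\quad F=(\mathrm{id}+A_1)\circ(\mathrm{id}-A_1)^{-1},\quad K=(\mathrm{id}+A_2)\circ(\mathrm{id}-A_2)^{-1}.
\]

At $x=h-A_1(h)$ we have $(F+G)/2=h$ and $F-G=2A_1(h)$. So $\sigma_{FG}$ is spherically symmetric with radial part $2A_1'(h)dh$. Its density is bounded uniformly in $n$. By Plancherel's theorem, the region $|\xi|>n/2$ contributes at most $Cn^{-d-1}$ to \eqref{fourier}. For $|\xi|\le n/2$, the rapid decay of $\hat\chi$ gives
\[
|\hat\sigma_{FG}(\xi)|=2\Big|\E\Big[\ip\xi\Theta\int A_1(h)e^{ih\ip\xi\Theta}dh\Big]\Big|\le C|\xi|\,n^{-d-1}.
\]
Thus $\|\sigma_{FG}\|^2\le Cn^{-d-1}$. The same bound holds for $\sigma_{GK}$.

The measure $\sigma_{FK}$ is carried by $\{1/4\le|r|\le3/4\}$, where $|r|$ agrees with a fixed smooth function of compact support. By \eqref{fourier} and the Cauchy-Schwarz inequality, $|\int|r|\,d\sigma_{FK}|\le C\|\sigma_{FK}\|$. Write $F=\mathrm{id}+a$ and $K=\mathrm{id}+b$. Then
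\[
\int|r|\,d\sigma_{FK}=\frac12-\int F\,dK=\int_0^1(b-a-ab').
\]
Here $\int a=2\int A_1=O(n^{-2})$, and likewise $\int b=O(n^{-2})$. The derivative bounds give $a=2A_1+O(\alpha^2/n)$ and $b'=2A_2'+O(\alpha^2)$. Hence
\[
\int ab'=2\int(A_1A_2'-A_1'A_2)+O(\alpha^3/n)=-\frac{2\alpha^2}n\int\chi^2+O(\alpha^3/n).
\]
For a fixed small $\alpha$ and all large $n$, we obtain $\|\sigma_{FK}\|^2\ge cn^{-2}$. Take $n$ to be a large constant multiple of $\eps^{-1/(d+1)}$, and then take $L$ large. \qed

We now prepare the upper bound. If $P_j\to P$ weakly, $P$ is atomless and $x_j\to x$, then $R_{P_j}(x_j)\to R_P(x)$, by Skorokhod's representation and bounded convergence. For the same reasons $D_M$ is weakly continuous on atomless distributions. We may therefore assume that $F,G,K$ have densities and compact supports, with $D_M(F,G)\le\eps$ and $D_M(G,K)\le\eps$. Put $H=(F+G)/2$ and $R=R_H$. The notation $A\lesssim B$ means $A\le C\log^C(1/\eps)\,B$. Let
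\[
\lambda_0=\eps^{1/(d+1)}\le\lambda\le\lambda_1=\eps^{1/(d+2)}\le1/10,\qquad q=\eps\lambda^{-d-1}\in[\lambda,1].
\]

For points $x,y,w$, put $e=S(y-x)$ and
\[
\Delta_w=S(y-w)-S(x-w),\qquad\gamma_w=\ip{\Delta_w}e,\qquad\kappa_w=\frac{2|x-y|}{|x-w|+|y-w|}\le2,
\]
with all three equal to zero if $x=y$. For $w\notin\{x,y\}$, direct expansion gives $\ip{\Delta_w}{y-x}=\frac12(|x-w|+|y-w|)|\Delta_w|^2$. Consequently, for all $w$,
\begin{equation}\label{basic}
\gamma_w\ge0,\qquad|\Delta_w|^2\le\kappa_w\gamma_w,\qquad|\Delta_w|\le\kappa_w .
\end{equation}
The last of these is the Dunkl-Williams inequality.

We need an inverse of $R$ defined on all of $\Rd$. The function $\phi(x)=\int|x-w|\,dH(w)$ is strictly convex with gradient $R$. Choose $\rho_0$ so that $B(0,\rho_0)$ contains the support of $H$ and $|R-S|\le\lambda$ on its boundary. Let
\[
\phi^*(r)=\max_{|x|\le\rho_0}\{\ip rx-\phi(x)\}.
\]
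This function is convex, and its gradient is the unique maximizer $Q(r)$. We have $Q(R(x))=x$ on $B(0,\rho_0)$. In general $x=Q(r)$ satisfies $r=R(x)+tS(x)$ with $t\ge0$, and $t=0$ unless $|x|=\rho_0$. If $\Pi$ is the nearest-point projection onto $B(0,1)$, it follows that
\begin{equation}\label{inv}
|R(Q(r))-\Pi(r)|\le2\lambda .
\end{equation}

Let $\eta$ be a smooth radial probability density supported in $B(0,1)$, and let $\eta_\lambda=\lambda^{-d}\eta(\cdot/\lambda)$. Define the measure
\[
\pi(dr,dh)=\{2(R_\#H)(dr)+1_{B(0,3)}(r)\,dr\}\,\eta_\lambda(h)\,dh,
\]
which has total mass $C$. In integrals with respect to $\pi$ we always put $x=Q(r)$ and $y=Q(r+h)$. By \eqref{inv},
\begin{equation}\label{close}
\int\gamma_w\,dH(w)\le\Big|\int\Delta_w\,dH(w)\Big|=|R(y)-R(x)|\le5\lambda .
\end{equation}

The next lemma smooths at scale $\lambda$ in the space of ranks. Smoothing also produces the exponent $1/(d+1)$ in Bonnotte's comparison of transport distances \cite{Bonnotte}.

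\begin{lemma}\label{smooth}
There is a function $b\ge0$ with $\int b^2d\pi\le Cq$ such that every Borel function $f$ with $|f|\le1$ satisfies
\[
\Big|\int f\,d(F-G)\Big|\le\int(1+b)\,|f(y)-f(x)|\,d\pi+C\lambda .
\]
\end{lemma}

\pf{Lemma \ref{smooth}} Let $\sigma=R_\#(F-G)$, and let $g$ be a bounded Borel function vanishing outside $B(0,2)$. We have $|\xi|^{d+1}\hat\eta(\xi)^2\le C(1-\hat\eta(\xi))$. By \eqref{fourier} and Plancherel's theorem,
\[
\Big|\int g*\eta_\lambda\,d\sigma\Big|^2\le Cq\int(1-\hat\eta(\lambda\xi))|\hat g(\xi)|^2d\xi\le Cq\int|g(r+h)-g(r)|^2d\pi .
\]
The Riesz representation theorem gives $b_0$, independent of $g$, with $\int b_0^2d\pi\le Cq$ and
\[
\int g*\eta_\lambda\,d\sigma=\int b_0\{g(r+h)-g(r)\}\,d\pi .
\]
Since $|\sigma|\le2R_\#H$, we also have $|\int(g-g*\eta_\lambda)d\sigma|\le\int|g(r+h)-g(r)|\,d\pi$.

Take $b=|b_0|$ and $g(r)=\min\{1,(2-|r|)_+\}f(Q(r))$. Then $\int g\,d\sigma=\int f\,d(F-G)$ and $|g(r+h)-g(r)|\le|f(y)-f(x)|+\lambda$. Finally, $\int(1+b)d\pi\le C$ because $q\le1$. \qed

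Points with close ranks can be far apart. The following lemma shows that this is rare in any given ball. The second half of its proof is a counting argument of the kind used for singularities of convex functions; compare Carlier, Delalande and M\'erigot \cite{CDM}.

\begin{lemma}\label{pack}
For every ball $B$ of radius $\rho>0$,
\[
\int1\{x\in B\text{ or }y\in B\}\min(1,|x-y|/\rho)\,d\pi\lesssim\lambda .
\]
\end{lemma}

\pf{Lemma \ref{pack}} For $0<\ell\le\rho$, let $E$ be the set on which $|x-y|\ge\ell$ and one of $x,y$ is in $B$. It suffices to show $\pi(E)\le C\lambda\rho/\ell$, since $\int_0^1\min(1,\lambda/s)ds\lesssim\lambda$. We treat the two parts of $\pi$ separately.

Under the first part, $x$ is distributed as $2H$. For a unit vector $a$, let $I_a$ be the closed interval with endpoints $\ip ax$ and $\ip ay$. The vector $S(v)$ is a fixed multiple of $\E[\Theta\,\mathrm{sgn}\ip\Theta v]$, so \eqref{close} gives
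\[
\E\big[\,|\ip\Theta e|\,H^\Theta(I_\Theta)\big]\le C\lambda .
\]
By Markov's inequality, for each pair in $E$, a set of directions $a$ of probability at least $c$ satisfies both $|\ip ae|\ge1/2$ and $H^a(I_a)\le C\lambda$. For such $a$, the interval $I_a$ has length at least $\ell/2$ and an endpoint in the projection of $B$. So it contains a point $s$ of a grid of at most $C\rho/\ell$ points that depends only on $a,B,\ell$. For fixed $a$ and $s$, consider the points $x$ for which the interval between $\ip ax$ and $s$ has $H^a$-mass at most $C\lambda$. They have $H$-mass at most $2C\lambda$. Summing over the grid and averaging over $a$ gives the bound.

For the second part, exchange $r$ and $r+h$ if necessary. It is then enough to bound the volume of the set of $r\in B(0,4)$ such that $x\in B$ and $|y-x|\ge\ell$ for some $|h|\le\lambda$. The convex function $g(v)=\phi^*(r+v)-\phi^*(r)-\ip xv$ is nonnegative and has gradient $y-x$ at $h$. Thus $g(h+\lambda e)\ge\lambda\ell$. Put $\lambda'=2\sqrt d\,\lambda$. The point $h+\lambda e$ lies in the convex hull of the points $\lambda'a$, where $a$ runs over the $2d$ signed coordinate vectors. For one such $a$,
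\[
\ip{Q(r+\lambda'a)-Q(r)}a\ge g(\lambda'a)/\lambda'\ge\ell/(2\sqrt d).
\]
Therefore $\ip{Q(r)}a<s\le\ip{Q(r+\lambda'a)}a$ for one of at most $C\rho/\ell$ grid points $s$. On each line in direction $a$, the function $\ip Qa$ is nondecreasing. For fixed $s$, these inequalities thus confine $r$ to a segment of length $\lambda'$. Fubini's theorem finishes the proof. \qed

Without a moment condition, the mass of $H$ may be spread over arbitrarily many scales, so Lemma \ref{pack} cannot simply be summed over dyadic balls. The next lemma avoids this by weighting each scale by its share of the mass. With $b$ from Lemma \ref{smooth}, put
\[
k_w(z)=\int_1^2\frac{ds}{H(B(w,s|z-w|))+\lambda},\qquad\beta(z)=\frac1\lambda\int b^2\gamma_z\,d\pi,
\]
\begin{equation}\label{Gamma}
\Gamma(z)=\beta(z)+\int\beta(w)k_w(z)\,dH(w)+\int b^2k_x(z)\,d\pi .
\end{equation}

\begin{lemma}\label{osc}
For every $z\in\Rd$,
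\[
\int|\Delta_z|\,d\pi\lesssim\lambda\qquad\text{and}\qquad\int b\,|\Delta_z|\,d\pi\lesssim\lambda\,\Gamma(z)^{1/2}.
\]
\end{lemma}

\pf{Lemma \ref{osc}} Fix $z$. Let $\rho_-$ and $\rho_+$ be the smaller and the larger of $|x-z|$ and $|y-z|$. Define
\[
t=H(B(z,\rho_+/\lambda^2)),\qquad j(w)=\frac1{H(B(z,|w-z|))+\lambda},
\]
\[
E_w=\{(r,h):\ \rho_-\le|w-z|/\lambda,\ |x-y|\ge\lambda^3|w-z|\}.
\]
The probability integral transform gives $\int j\,dH=\log(1+1/\lambda)$. By inclusion of balls,
\begin{equation}\label{weights}
\frac1{t+\lambda}\le j(w)\ \text{ if }|w-z|\le\frac{\rho_+}{\lambda^2},\qquad
\frac1{t+\lambda}\le k_w(z)\ \text{ if }|w-z|\le\frac{\rho_+}\lambda .
\end{equation}

We first prove the pointwise bound
\begin{equation}\label{point}
|\Delta_z|\le\frac{C\lambda}{t+\lambda}+\int1_{E_w}\Big[\min\{j(w),k_w(z)\}|\Delta_w|+j(w)|\Delta_z|\Big]dH(w).
\end{equation}
If $|x-y|\le\lambda\rho_+$, then $|\Delta_z|\le2\lambda$ and \eqref{point} is clear. Suppose $|x-y|>\lambda\rho_+$. By the last inequality in \eqref{basic}, $|\Delta_w|\le3\lambda$ when $|w-z|>\rho_+/\lambda$, and $|\Delta_w-\Delta_z|\le4\lambda$ when $|w-z|<\lambda\rho_-$. Splitting the vector integral in \eqref{close} accordingly gives
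\[
H\{|w-z|<\lambda\rho_-\}\,|\Delta_z|\le C\lambda+\int_{\lambda\rho_-\le|w-z|\le\rho_+/\lambda}|\Delta_w|\,dH(w).
\]
Add $\lambda|\Delta_z|+H\{\lambda\rho_-\le|w-z|\le\rho_+/\lambda^2\}\,|\Delta_z|$ to both sides. The left side becomes $(t+\lambda)|\Delta_z|$, and $(r,h)\in E_w$ for every $w$ occurring on the right. Dividing by $t+\lambda$ and using \eqref{weights} proves \eqref{point}.

Next we show that
\begin{equation}\label{two}
\int\frac{d\pi}{t+\lambda}\lesssim1,\qquad\int_{E_w}\kappa_v\,d\pi\lesssim\lambda\quad\text{for }w\ne z,\ v\in\{z,w\}.
\end{equation}
For the first part of $\pi$, the first estimate follows from $1/(t+\lambda)\le j(x)$. For the second part, note that $|R(x)-R(z)|\le2t+2\lambda^2$. By \eqref{inv},
\[
t+\lambda\ge c\,(|\Pi(r)-R(z)|+\lambda).
\]
Since $d\ge2$, the set $\{r\in B(0,3):|\Pi(r)-R(z)|\le s\}$ has volume at most $Cs$, and the estimate follows.

For the second estimate, put $s_i=2^i\lambda^3|w-z|$. On $E_w$, one of $x,y$ lies within $2|w-z|/\lambda$ of $v$. So the least $i\ge0$ for which $B(v,s_i)$ contains $x$ or $y$ is at most $C\log(1/\lambda)$. For this $i$ we have $\kappa_v\le2\min(1,|x-y|/s_i)$. Indeed, $|x-y|\ge s_0$ settles the case $i=0$, and for $i\ge1$ both points are at distance more than $s_i/2$ from $v$. Applying Lemma \ref{pack} to each of these balls proves \eqref{two}.

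Integrating \eqref{point} and using \eqref{two} with $|\Delta_v|\le\kappa_v$ gives the first claim of the lemma. For the second, the Cauchy-Schwarz inequality, \eqref{basic}, \eqref{weights} and \eqref{two} give
\[
\int_{E_w}b|\Delta_v|\,d\pi\lesssim\lambda\beta(v)^{1/2}\quad(v\in\{z,w\}),\qquad
\int\frac{b\,d\pi}{t+\lambda}\lesssim\Big(\int b^2k_x(z)\,d\pi\Big)^{1/2},
\]
\[
\int\min\{j(w),k_w(z)\}\beta(w)^{1/2}dH(w)\lesssim\Big(\int\beta(w)k_w(z)\,dH(w)\Big)^{1/2}.
\]
Multiply \eqref{point} by $b$, integrate, and insert these three bounds. \qed

We can now compare the rank functions of $F$ and $G$, also under the third distribution $K$.

\begin{lemma}\label{ranks}
The function $\delta=R_F-R_G$ satisfies $\sup|\delta|\lesssim\lambda_1$ and
\[
\int|\delta|^2\,d(F+G+K)\lesssim\lambda_0^2 .
\]
\end{lemma}

\pf{Lemma \ref{ranks}} Apply Lemma \ref{smooth} to $f=\ip{S(z-\cdot)}a$ for unit vectors $a$, and use Lemma \ref{osc}. This gives
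\begin{equation}\label{delta}
|\delta(z)|\lesssim\lambda+\int b|\Delta_z|\,d\pi\lesssim\lambda\{1+\Gamma(z)^{1/2}\}.
\end{equation}
Since $b|\Delta_z|\le b^2+|\Delta_z|$, the middle expression is also $\lesssim\lambda+q$. Taking $\lambda=\lambda_1$, for which $q=\lambda_1$, proves the first claim.

By \eqref{close}, $\int\beta\,dH\le Cq$. So \eqref{Gamma} exhibits $\Gamma$ as a positive mixture, of total weight at most $Cq$, of functions of two types: $z\mapsto\gamma_z/\lambda$ for a pair $(x,y)$ satisfying \eqref{close}, and $z\mapsto k_w(z)$. Their $H$-integrals are at most $5$ and $\log(1+1/\lambda)$ respectively. Hence $\int\Gamma\,d(F+G)\lesssim q$.

To pass to $K$, construct $\pi',b',x',y'$ from the pair $(G,K)$ with the same $\lambda$, and put
\[
\mathcal V(f)=\int|f(y')-f(x')|\,d\pi' .
\]
We claim that $\mathcal V\lesssim1$ for both types of function. For fixed $x$ and $y$, we have $\gamma_z=\ip{S(y-z)-S(x-z)}e$. The claim for the first type thus follows from the first bound of Lemma \ref{osc}, applied to $\pi'$ at the points $x$ and $y$.

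For the second type, the function $\rho\mapsto1/(H(B(w,\rho))+\lambda)$ is continuous, nonincreasing and at most $1/\lambda$. Up to an additive constant, $k_w$ is therefore a mixture over $\rho>0$, of total weight at most $1/\lambda$, of the functions
\[
\int_1^21\{s|z-w|<\rho\}\,ds=\min\{1,(\rho/|z-w|-1)_+\}.
\]
Each of these has values in $[0,1]$, vanishes outside $B(w,\rho)$ and is $(4/\rho)$-Lipschitz. Lemma \ref{pack} for $\pi'$ gives $\mathcal V\lesssim\lambda$ for each of them, which proves the claim.

It follows that $\mathcal V(\Gamma)\lesssim q$. Apply Lemma \ref{smooth} for the pair $(G,K)$ to $f=\min(\Gamma,1)$. Using $b's\le b'^2+s$ for $0\le s\le1$, and $\lambda\le q$, we obtain
\[
K\{\Gamma>1\}\le\int f\,dK\le\int\Gamma\,dG+2\mathcal V(\Gamma)+\int b'^2d\pi'+C\lambda\lesssim q .
\]
Let $P=F+G+K$. In view of \eqref{delta}, there is a factor $\Lambda=C\log^C(1/\eps)$ such that $\sup|\delta|\le\Lambda\lambda_1$ and
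\[
P\{|\delta|>\Lambda\lambda\}\le\Lambda\eps\lambda^{-d-1}\qquad\text{for all }\lambda\in[\lambda_0,\lambda_1].
\]
Therefore $\int|\delta|^2dP\lesssim\lambda_0^2+\eps\int_{\lambda_0}^{\lambda_1}\lambda^{-d}d\lambda\le2\lambda_0^2$. \qed

\pf{Theorem \ref{spatial}, upper bound} We first show that spatial ranks cannot concentrate. Let $P$ have a density, and let $A$ be a Borel set whose image under $R_P$ has diameter at most $s$. The quantity $\gamma_w$ is the sum of the cosines of the angles at $x$ and $y$ in the triangle $xyw$. The three cosines of a triangle have sum at least $1$. By symmetry and $\gamma_w\ge0$,
\[
sP(A)^2\ge\iint_{A^2}\ip{R_P(y)-R_P(x)}e\,dP^2\ge\iiint_{A^3}\gamma_w\,dP^3\ge\tfrac23P(A)^3 .
\]
Hence $P(A)\le3s/2$.

Put $R'=R_{(G+K)/2}$ and $R^*=R_{(F+K)/2}=R'+\delta/2$. Let $P$ be $G$ or $K$, and let $X_1,X_2\sim P$ be independent. Put $U=R'(X_1)-R'(X_2)$ and $V_i=\delta(X_i)/2$, so that $|V_i|\le1$. The preceding paragraph, applied to $(G+K)/2$, gives $\Pr(|U|\le s\mid X_1)\le6s$. By \eqref{fourier},
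\[
\|R^*_\#P-R'_\#P\|^2=-\tfrac12\E\big[\,|U+V_1-V_2|-|U+V_1|-|U-V_2|+|U|\,\big].
\]
The bracket has absolute value at most $C|V_1||V_2|/(|U|+|V_1|+|V_2|)$. When $|U|\ge2(|V_1|+|V_2|)$, this holds because the Hessian of the norm at $v$ has operator norm $1/|v|$. Otherwise it follows from the trivial bound $2\min(|V_1|,|V_2|)$. By symmetry and Lemma \ref{ranks},
\[
\|R^*_\#P-R'_\#P\|^2\le C\,\E\frac{|V_1|^2}{|U|+|V_1|}\le C\,\E\Big[|V_1|^2\log\frac2{|V_1|}\Big]\lesssim\lambda_0^2 ,
\]
where in the last step we split according to whether $|V_1|\le\lambda_0$.

Since $\|R'_\#(G-K)\|\le\eps^{1/2}\le\lambda_0$, we obtain $\|R^*_\#(G-K)\|\lesssim\lambda_0$. Exchanging the roles of $F$ and $K$ gives $\|R^*_\#(F-G)\|\lesssim\lambda_0$. Therefore
\[
D_M(F,K)=\|R^*_\#(F-K)\|^2\lesssim\eps^{2/(d+1)},
\]
which completes the proof of \eqref{modulus}.

Finally, if some positive power of $D_M$ satisfied the triangle inequality up to a constant, then $\omega_d(\eps)=O(\eps)$. This contradicts the lower bound, since $2/(d+1)<1$. \qed

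\end{document}
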